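# Auctions with Budget Constraints: A Proof by Ascending Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction with budget constraints, $k$ items are allocated to $n$ bidders, and each bidder pays the sum of her bids for the items she receives, up to her budget. Andelman and Mansour proved that the maximal revenue can be approximated within $\frac{e}{e-1}\approx1.582$ in polynomial time, by solving a linear program, rounding it at random, and derandomizing. We give a short proof that uses none of these three steps. Each bidder goes over the items at most eight times, offering $t$ times her bid in the $t$-th pass, and pauses whenever her winning offers total at least three times her budget. The result is a $\frac32$-approximation, computed deterministically in $O(nk)$ operations. With more passes, the same proof gives the known ratio $\frac43+\epsilon$ in $O(nk/\epsilon)$ operations. For completeness we include the standard proof that the randomized rounding itself has ratio exactly $\frac{e}{e-1}$.

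## 1 Introduction

A seller whose bidders have additive valuations does best by giving every item to its highest bidder. Once the bidders have budgets this rule fails, since it may pile items on a bidder who cannot pay for them. Maximizing the revenue is then NP-hard, and a greedy allocation is a 2-approximation, as shown by Lehmann, Lehmann and Nisan [12].

The main result of Andelman and Mansour [2] is a polynomial time algorithm, randomized and then derandomized, whose revenue is within a factor of $\frac{e}{e-1}$ of the best fractional allocation. The algorithm solves a linear program (LP) and assigns the items independently according to the solution. The shortest analysis of this rounding that we know is a product estimate, which appears in Alaei et al. [1, Theorem 2] and parallels the analysis of MAX SAT by Goemans and Williamson [9]. The estimate is brief, but the theorem also needs a polynomial time LP algorithm and a derandomization.

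The ratio was later improved to $\frac32$ by Azar et al. [3], to $\frac43$ by Srinivasan [13] and by Chakrabarty and Goel [6], and to slightly below $\frac43$ by Kalaitzis [10]. Kalaitzis et al. [11] give a short proof of $\frac43$, which decomposes the LP solution into matchings.

The work closest to ours is the primal-dual algorithm of Chakrabarty and Goel [6], which achieves $\frac43+\epsilon$ without solving the LP. It starts with every item at its highest bidder. Overloaded bidders then pass items on, or discount their bids geometrically. The analysis defines for each bidder an interval of acceptable loads that depends on her discount, shows that her load never falls below this interval, and bounds the number of discounts. The upper bound on the optimum that we use, and the idea of charging it to the bidders one at a time at a rate of $\frac43$, are taken from that work.

In this paper we obtain such a bound from an ascending auction in which each bidder reads her offers off a fixed list. There is no interval to maintain and no search for a best bidder or a best item, and the running time is proportional to the total length of the lists. The analysis consists of four immediate properties of the final state and the inequality $(t-2q)^2\ge0$. It relies on no outside result, and it proves the approximation theorem of [2] for arbitrary bids and budgets, deterministically, and against the same fractional benchmark.

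Ascending auctions are a classical tool, due to Bertsekas [5] and to Demange, Gale and Sotomayor [7]. Bidders who outbid each other while they have money left appear in Garg and Kapoor [8], and spending that meets a target up to one item appears in Barman and Krishnamurthy [4]. Zheng and Henzinger [14] use precomputed lists with $O(1/\epsilon)$ entries per edge for weighted matching. Our contribution is the auction rule for budget constrained bidders and its short analysis. The approximation ratios are not new.

The simplification comes from changing the algorithm. Theorems 4 and 5 of [2] also determine the ratio of their particular randomized rounding. We prove these statements too, but by the known arguments, on which we claim no improvement.

Section 2 sets up the notation. Section 3.1 contains the auction and the entire proof of the approximation theorem. Section 3.2 deduces the integrality ratio, and Section 3.3 treats the randomized rounding.

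## 2 Model and Notations

There are $n$ bidders and $k$ items. Bidder $i$ has a budget $d_i>0$ and a bid $b_{ij}\ge0$ for item $j$. If she receives a bundle $A$, she pays $\min(d_i,\sum_{j\in A}b_{ij})$. Replacing $b_{ij}$ by $\min(b_{ij},d_i)$ changes no payment, so as in [2] we assume throughout that $b_{ij}\le d_i$.

A *fractional allocation* is a matrix $x$ with $x_{ij}\ge0$ and $\sum_i x_{ij}\le1$ for every item $j$. It is an *allocation* if all its entries are 0 or 1. The *load* of bidder $i$ and the *revenue* are

$$B_i(x)=\sum_j x_{ij}b_{ij},\qquad R(x)=\sum_i\min\big(d_i,B_i(x)\big).$$

An algorithm is a $c$-approximation if the revenue of its allocation (in expectation, if it is randomized) is at least $1/c$ times that of every allocation.

## 3 Approximate Solutions

### 3.1 An Ascending Auction

The algorithm has an integer parameter $q\ge1$, and $q=3$ suffices for the theorem of [2]. Every item $j$ has a price $p_j$ and at most one holder. Let $P_i$ denote the total price of the items that bidder $i$ currently holds. Prices only guide the allocation, and the payments remain those of Section 2.

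**Algorithm Ascending Offers (AO)**

1. Initially all prices are 0 and no item is held.
2. Give each bidder $i$ a list of offers, divided into passes $t=1,\dots,3q-1$. In pass $t$ she offers $t\,b_{ij}$ for item $j$, for $j=1,\dots,k$.
3. While some bidder $i$ has $P_i<q\,d_i$ and has not finished her list, let her make her next offer. If it exceeds the price of the item, it becomes the new price and she becomes the holder.
4. Allocate every held item to its holder.

A bidder who has paused may lose items to others, and then resumes from where she stopped. There are fewer than $3qnk$ offers, and each affects at most two bidders. Keeping the sums $P_i$ and a list of the bidders who may move, the algorithm takes $O(qnk)$ operations. Every price or sum that it computes is a combination of input numbers with integer coefficients below $3q$, so for fixed $q$ the running time is polynomial in the input length.

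**Theorem 1.** *For every integer $q\ge1$, the allocation $z$ returned by Algorithm* AO *satisfies $R(x)\le\frac{4q}{3q-1}R(z)$ for every fractional allocation $x$.*

*Proof.* Consider the final state. Let $t_i$ be the pass containing the next offer of bidder $i$, with $t_i=3q$ if she has finished her list. Then:

* **(a)** $p_j\ge(t_i-1)b_{ij}$ for every item $j$, since she has completed $t_i-1$ passes and prices never fall.
* **(b)** $P_i\le t_iB_i(z)$, since the price of each item $j$ that she holds is her own offer, which is at most $t_ib_{ij}$.
* **(c)** $P_i\le(q+t_i)d_i$, since $P_i$ grows only by her own offers, each of which is made when $P_i<qd_i$ and adds at most $t_id_i$.
* **(d)** $d_i\le P_i/q$ or $t_i=3q$, since the algorithm has stopped.

Let $C_i=(3q-t_i)d_i+P_i$. Writing $3q-1=(3q-t_i)+(t_i-1)$ and using (a), we get

$$(3q-1)\min\big(d_i,B_i(x)\big)\le(3q-t_i)d_i+\sum_jx_{ij}p_j .$$

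We sum over the bidders. Items without a holder have price 0, so $\sum_{i,j}x_{ij}p_j\le\sum_jp_j=\sum_iP_i$, and therefore

$$(3q-1)R(x)\le\sum_iC_i. \tag{1}$$

By (c) we have $C_i\le4q\,d_i$. By (d), then (b), and then $(t_i-2q)^2\ge0$, we also have

$$C_i\le\frac{4q-t_i}{q}\,P_i\le\frac{t_i(4q-t_i)}{q}\,B_i(z)\le4q\,B_i(z).$$

Hence $\sum_iC_i\le4q\,R(z)$, which together with (1) proves the theorem. □

Taking $q=3$ gives the approximation theorem of [2], with a better constant.

**Corollary 1.** *An allocation whose revenue is within a factor of $\frac32<\frac{e}{e-1}$ of the best fractional allocation can be found deterministically in $O(nk)$ operations.*

Taking $q=8$ gives the ratio $\frac{32}{23}<1.3914$ for arbitrary budgets, which is below the guarantee of 1.3951 given in [2] for identical budgets. In general $\frac{4q}{3q-1}\le\frac43+\frac1q$. So for $0<\epsilon\le1$, the choice $q=\lceil1/\epsilon\rceil$ gives a $(\frac43+\epsilon)$-approximation in $O(nk/\epsilon)$ operations.

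### 3.2 Fractional Versus Integral Allocations

The LP of [2] maximizes $\sum_iB_i(x)$ over the fractional allocations that satisfy $B_i(x)\le d_i$ for all $i$. Its value is the maximum of $R$ over all fractional allocations, because scaling down the shares of an overloaded bidder until her load is $d_i$ leaves $R$ unchanged. The *integrality ratio* is the supremum, over all auctions, of the ratio between this value and the best revenue of an allocation. Theorem 1 recovers the following result of [6, 13], whose lower bound is from [2].

**Corollary 2.** *The integrality ratio of the LP is $\frac43$.*

*Proof.* For the upper bound let $q\to\infty$ in Theorem 1. For the lower bound, take two bidders with budget 2. Both bid 2 for a common item, and each bids 1 for an item of her own that the other does not want. Splitting the common item equally yields 4, while no allocation yields more than 3. □

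### 3.3 Randomized Rounding

Algorithm RR of [2] finds an optimal solution $x$ of the LP and, independently for each item $j$, gives it to bidder $i$ with probability $x_{ij}$. Nothing above depends on this section. The upper bound below is the product estimate of [1, 9], and the example is a rescaling of the one in [2].

**Theorem 2 ([2]).** *Under Algorithm* RR, *the expected payment of each bidder $i$ is at least $(1-\frac1e)B_i(x)$. The approximation ratio of* RR *is exactly $\frac{e}{e-1}$.*

*Proof.* Fix a bidder $i$. Let $Y_j=b_{ij}/d_i$ if she receives item $j$, and $Y_j=0$ otherwise. These variables are independent and lie in $[0,1]$, and $\beta=\sum_jE(Y_j)=B_i(x)/d_i\le1$. For numbers $y_j\in[0,1]$, the union bound gives $\min(1,\sum_jy_j)\ge1-\prod_j(1-y_j)$. Therefore

$$E\Big(\min\Big(1,\sum_jY_j\Big)\Big)\ge1-\prod_j\big(1-E(Y_j)\big)\ge1-e^{-\beta}\ge\Big(1-\frac1e\Big)\beta, \tag{2}$$

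where the last step is the concavity of $1-e^{-\beta}$ on $[0,1]$. Multiplying by $d_i$ proves the first claim, and summing over the bidders bounds the ratio by $\frac{e}{e-1}$.

For the lower bound, take bidders $0,\dots,r$ and items $u_1,\dots,u_r,v_1,\dots,v_r$. Bidder 0 has budget 1 and bids 1 for every $u_i$. Bidder $i\ge1$ has budget $r^{-2}$, and bids $r^{-2}$ for $u_i$ and $r^{-3}$ for $v_i$. All other bids are 0.

Giving $\frac1r$ of each $u_i$ to bidder 0, and the rest of $u_i$ together with $v_i$ to bidder $i$, exhausts all the budgets. So every optimal LP solution exhausts them. This requires that bidder $i$ get at least $1-\frac1r$ of $u_i$, leaving at most $\frac1r$ for bidder 0. The expected revenue of RR is thus at most $1-(1-\frac1r)^r+\frac1r$, which tends to $1-\frac1e$. Giving $u_1$ to bidder 0 already yields 1. □

The rounding is derandomized by conditional expectations, as in [9]. Let $F(x)=\sum_id_i\big(1-\prod_j(1-x_{ij}b_{ij}/d_i)\big)$. By (2), its value at the LP solution is at least $1-\frac1e$ times the LP value. Since $F$ is affine in the shares of any single item, we can give each item in turn to one bidder, or to none, without decreasing $F$. The resulting allocation $z$ has $R(z)\ge F(z)$ by the union bound.
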